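# Bayesian model comparison can be cryptographically hard when the Gibbs sampler mixes rapidly

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a likelihood has an unknown normalising constant, parameter inference is called doubly intractable and estimation of the evidence triply intractable. We show that the third difficulty is distinct from the second, assuming that the subgroup decision problem of Boneh, Goh and Nissim has no classical polynomial-time algorithm. For every $\varepsilon\in(0,1)$ we construct Ising models on a square lattice of $N$ sites, with bounded range, inhomogeneous couplings and fields of size at most $N^\varepsilon$, and a uniform prior on $[1,2]$ for the inverse temperature. Throughout this interval the Gibbs sampler mixes from every starting point in $O(N^\varepsilon)$ sweeps, and the posterior density can be approximated in polynomial time. Yet, under the assumption, no polynomial-time estimator, biased or unbiased, approximates the evidence of these models to within a factor $\exp(N^{1-\varepsilon})$, even for data simulated from the model. For a specially chosen dataset, none finds the sign of a log Bayes factor of magnitude at least $N^{1-\varepsilon}$. We also show that NP-hardness is impossible in this setting unless the polynomial hierarchy collapses.

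## 1 Introduction

Many models in spatial statistics and network analysis have a likelihood $f(y|\theta)=\gamma(y|\theta)/Z(\theta)$, where $\gamma$ is cheap to evaluate and $Z(\theta)$ is an intractable normalising constant. A Bayesian analysis with prior $p(\theta)$ meets three computational problems:

1. simulation from $f(\cdot|\theta)$;
2. parameter inference, which Murray et al (2006) call *doubly intractable*;
3. estimation of the evidence $p(y)=\int p(\theta)f(y|\theta)\,d\theta$ and of Bayes factors, which Friel (2013) calls *triply intractable*.

Everitt et al (2017) start from a solution to the first problem, usually an internal Gibbs sampler, and build importance sampling and sequential Monte Carlo (SMC) estimators for the third. They compare these estimators and ask whether giving up unbiasedness helps. A more basic question lies behind their study. If the Gibbs sampler mixes rapidly at every parameter value that the prior allows, must an efficient estimator of the evidence exist?

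Under a standard cryptographic assumption (A2 in section 2.2), the answer is no. There are three parts to the argument.

- We exhibit sets that are easy to recognise, and easy to explore by a reversible random walk, but whose size is hard to approximate under A2 (Proposition 1).
- We convert any set with such a walk into a finite-range Ising model on the square lattice. Up to polynomial factors, the normalising constant is the size of the set and the single-site Gibbs sampler is as fast as the walk (Proposition 2). This step is unconditional.
- We obtain one-parameter Ising families, with inhomogeneous coefficients of size at most $N^\varepsilon$, for which problems 1 and 2 are solvable in polynomial time and, under A2, problem 3 is not (Theorem 1).

We first review what is known about problems 2 and 3.

### 1.1 Parameter inference

The auxiliary variable method of Møller et al (2006) and the exchange algorithm of Murray et al (2006) avoid $Z$ by simulating from the model. With the prior as its proposal, the exchange algorithm draws $\theta'\sim p$ and $u\sim f(\cdot|\theta')$, and accepts with probability
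$$\min\left\{1,\frac{\gamma(y|\theta')\,\gamma(u|\theta)}{\gamma(y|\theta)\,\gamma(u|\theta')}\right\}.$$
Wang (2022) studies its convergence, and Haran et al (2026) survey the alternatives. These two methods simulate only within the support of the prior. This is natural, because the posterior depends on $Z$ only through ratios of its values there.

### 1.2 Bayesian model comparison

The evidence also depends on the overall scale of $Z$. The general methods for finding this scale simulate from *other* distributions, which connect the model to one whose normalising constant is known. Jerrum et al (1986) condition on variables one at a time. Path sampling and annealing vary the temperature (Gelman and Meng 1998; Štefankovič et al 2009; Guo et al 2026). Everitt et al (2017) either anneal to a reference parameter in a preliminary stage, or add the sites of the lattice in turn. The familiar equivalence of sampling and approximate counting applies to classes of models that are closed under such operations. Dyer et al (2004) discuss what happens outside the self-reducible setting.

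Existing negative results do not settle our question. NP-hardness results such as that of Sly and Sun (2014) concern classes in which simulation is also hard. Lower bounds for estimators with access to samples and density queries (Aaronson et al 2020; Block and Shetty 2026; Micaletto 2026) do not cover an analyst who can read the couplings and design new intermediate distributions. We know of no earlier family of explicitly given spin systems for which the Gibbs sampler provably mixes rapidly and the normalising constant is hard to approximate under a standard assumption.

Section 2 constructs the hard sets. Section 3 transfers the hardness to Ising models and describes its limits, and section 4 concludes. The longer proofs are in the appendices.

## 2 Sets that can be explored but not counted

### 2.1 Explorable sets

For a finite connected graph $G$, let
$$\mathcal E_G(\varphi)=\sum_{\text{edges }xx'}\big(\varphi(x)-\varphi(x')\big)^2 .$$
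The Poincaré constant $C(G)$ is the least $C\ge1$ such that $\min_c\sum_x(\varphi(x)-c)^2\le C\,\mathcal E_G(\varphi)$ for all real functions $\varphi$.

An *explorable set* is a set $S\subseteq\{0,1\}^\lambda$ presented by

- a Boolean circuit that decides membership of $S$;
- a point $x_0\in S$;
- circuits for involutions $\tau_1,\dots,\tau_m$ of $S$.

We regard $S$ as a graph in which $x$ is joined to each $\tau_ix$, and we require this graph to be connected. The *description length* $s\ge\max\{2,\lambda,m\}$ is the total size of these data.

### 2.2 Assumptions

We use the setting of Boneh et al (2005).

**A1 (Bilinear groups).** An *instance* is a string of length $k$ that specifies:

- an integer $n=q_1q_2<2^k$, where $q_1,q_2$ are distinct primes that are not given;
- cyclic groups $\mathbb G,\mathbb G'$ of order $n$, and a generator $g$ of $\mathbb G$;
- a map $\langle\cdot,\cdot\rangle:\mathbb G^2\to\mathbb G'$ with $\langle g^a,g^b\rangle=\langle g,g\rangle^{ab}$, where $\langle g,g\rangle$ generates $\mathbb G'$;
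- an element $h\in\mathbb G$ whose order is either $n$ or $q_2$.

Elements have unique encodings. Membership of $\mathbb G$, the group operations and $\langle\cdot,\cdot\rangle$ are computable in time polynomial in $k$.

**A2 (Subgroup decision).** No classical randomised polynomial-time algorithm decides whether $h$ has order $n$, with success probability at least $2/3$ on every instance.

Boneh et al construct groups satisfying A1 from supersingular elliptic curves, and we fix that construction. Thus A2 is our only unproved hypothesis. It is implied by the usual cryptographic assumption, which asserts hardness for random instances.

### 2.3 Toy example

Given an instance, let
$$S=\left\{(u,v)\in\mathbb G^2:\ \langle u,ug^{-1}\rangle=\langle h,v\rangle\right\}. \tag{1}$$
This is the equation by which Groth et al (2006) verify that a commitment contains a bit. The re-randomisation of proofs of this kind is also an established idea (Belenkiy et al 2009). Our use for the equation is to count its solutions.

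**Proposition 1 (A hidden factor of two).** *Under A1, $|S|=n$ if $h$ has order $n$, and $|S|=2n$ otherwise. In both cases the same polynomial-time algorithm presents the Cartesian power $S^k$ as an explorable set with $C(S^k)\le k^2(2k+1)^2$.*

*Proof.* Write $u=g^a$, $v=g^b$ and $h=g^\eta$. Then (1) reads $a(a-1)\equiv\eta b\pmod n$. Modulo a prime $q$, this equation has $q$ solutions if $\eta\not\equiv0$ and $2q$ solutions if $\eta\equiv0$. The exponent $\eta$ is always nonzero modulo $q_2$, and it vanishes modulo $q_1$ exactly when $h$ has order $q_2$. This gives $|S|$.

For $t\in\mathbb Z_n$ define the efficiently computable maps
$$\mathsf T_t(u,v)=\big(uh^t,\ v\,(u^2g^{-1}h^t)^t\big),\qquad \mathsf F(u,v)=(gu^{-1},v).$$
On exponents they act by
$$\mathsf T_t(a,b)=\big(a+\eta t,\ b+t(2a-1)+\eta t^2\big),\qquad \mathsf F(a,b)=(1-a,b).$$
Substitution shows that both preserve $S$, and that $\mathsf T_t\mathsf T_{t'}=\mathsf T_{t+t'}$, $\mathsf F^2=\mathrm{id}$ and $\mathsf F\mathsf T_t\mathsf F=\mathsf T_{-t}$. Hence the dihedral group of order $2n$ acts on $S$.

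To see that the action is transitive, consider the points $\mathsf T_t(0,0)=(\eta t,\ \eta t^2-t)$. If $h$ has order $n$, their first coordinates are distinct, so they exhaust $S$. Otherwise the first coordinate determines $t$ modulo $q_2$, and the second determines $t$ modulo $q_1$. We obtain $n$ distinct points with $a\equiv0\pmod{q_1}$. Their images under $\mathsf F$ are $n$ more, with $a\equiv1\pmod{q_1}$.

On $S^k$ use the involutions $\mathsf F$ and $\mathsf F\mathsf T_{2^i}$, $0\le i<k$, applied to any one coordinate. Let $x_0$ have all exponents zero. Every element $w$ of the $k$th power of the dihedral group acts as a product of at most $D=k(2k+1)$ of these involutions. Permutations preserve the $\ell^2$ norm, so the triangle inequality gives $\|\varphi\circ w-\varphi\|\le D\sqrt{2\mathcal E_{S^k}(\varphi)}$. If $w$ is uniform, then $wx$ is uniform on $S^k$ for every $x$. Writing $\bar\varphi$ for the mean of $\varphi$,
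$$\sum_x(\varphi(x)-\bar\varphi)^2=\tfrac12\,\mathbb E\|\varphi\circ w-\varphi\|^2\le D^2\,\mathcal E_{S^k}(\varphi).\qquad\square$$

### 2.4 Discussion

The uniform distribution on $S^k$ has a computable un-normalised density, namely the indicator of $S^k$. It also has an exact sampler: apply a uniform group element to $x_0$. Its normalising constant is $n^k$ or $(2n)^k$, and under A2 we cannot tell which.

This example has no local structure, and its sampler is specially designed. It leaves open the possibility that rapid mixing of the ordinary Gibbs sampler, on a Markov random field, is a strong enough property to make the normalising constant accessible. We now rule this out.

## 3 Hardness of estimating the evidence

An *Ising energy of range $\rho$* on a square lattice of $N$ sites is a function
$$H(y)=\sum_iJ_iy_i+\sum_{i<j}J_{ij}y_iy_j,\qquad y\in\{0,1\}^N,$$
with $J_{ij}=0$ whenever $i$ and $j$ are more than distance $\rho$ apart. We set $\gamma(y|\theta)=e^{-\theta H(y)}$ and give $\theta$ the uniform prior on $[1,2]$. One update of the Gibbs sampler redraws a uniformly chosen site from its conditional distribution. A sweep is $N$ updates.

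### 3.1 From explorable sets to Ising models

**Proposition 2 (Embedding).** *There are absolute constants $\rho,c$ and a polynomial-time algorithm with the following property. Given an explorable set $S$ of description length $s$, the algorithm returns an Ising energy $H_0\ge0$ of range $\rho$ on a square lattice of at most $s^c$ sites, with integer coefficients of absolute value at most $s^c$. For every $\theta\in[1,2]$, its normalising constant satisfies*
$$\tfrac12|S|\le Z_0(\theta)\le s^c|S|,$$
*and its Gibbs sampler has spectral gap at least $1/(s^cC(S))$.*

The proof is in Appendix A. It is routine to encode a set in the ground states of an Ising model, but the usual encodings freeze the dynamics. Three problems have to be overcome.

First, membership of $S$ must stay certified while the state changes one bit at a time. We use two verifiers, of which one holds a certificate while the other rebuilds its own.

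Second, the sampler must escape from every incorrect configuration. We let any violated constraint trigger a reset of the whole lattice, along a path of strictly decreasing energy.

Third, the interactions must be made pairwise without creating high energy barriers. Our reduction adds only a constant to each barrier.

The construction borrows ideas from reversible and Brownian computation (Bennett 1982), self-stabilisation (Dijkstra 1974), the study of solution graphs (Gopalan et al 2009) and the comparison of Dirichlet forms (Diaconis and Saloff-Coste 1993). It uses no result of these papers.

### 3.2 Application to Ising models

**Theorem 1 (Triple intractability).** *Fix $\varepsilon\in(0,1)$. A polynomial-time algorithm maps each sufficiently long instance, as in A1, to an Ising energy $H\ge0$ of range $\rho$ on a square lattice of $N$ sites, with integer coefficients of absolute value at most $N^\varepsilon$. With $\theta$ uniform on $[1,2]$, the resulting model $M_1$ has the following properties.*

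*(a) For every $\theta\in[1,2]$, every starting point and every $\delta\in(0,1/2]$, the Gibbs sampler is within $\delta$ of $f(\cdot|\theta)$ in total variation after $N^{1+\varepsilon}\log(1/\delta)$ or more updates.*

*(b) For every dataset $y$, the exchange algorithm of section 1.1 has spectral gap at least $1/\mathrm{poly}(N)$. A randomised algorithm computes the posterior density to relative error $\delta$, uniformly on $[1,2]$, with probability at least $1-\delta$ in time $\mathrm{poly}(N,1/\delta)$.*

*(c) For every $y$, the order of $h$ can be decided in polynomial time from any number within a factor $\exp(N^{1-\varepsilon})$ of $p(y|M_1)$.*

*(d) The algorithm also returns a model $M_0$ with independent, identically distributed spins. For the dataset $y=0$, the quantity $\log\{p(y|M_1)/p(y|M_0)\}$ is at least $N^{1-\varepsilon}$ if $h$ has order $n$, and at most $-N^{1-\varepsilon}$ otherwise.*

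*Hence, under A2, no randomised polynomial-time algorithm attains the accuracy in (c) with probability $2/3$ for all of these models. Nor can one select the favoured model in (d) with that probability.*

The proof is in Appendix B. The estimator is given every coefficient of $H$, and it may be biased, adaptive or unrelated to Monte Carlo. Since (c) holds for every dataset, it holds for data simulated from $M_1$.

### 3.3 Application to tractable likelihoods

Whether the evidence can be recovered once a posterior sampler is available is an old question for ordinary Bayesian models too (Chib 1995). The same construction applies to it.

**Corollary 1.** *Assume A1 and A2, and fix $\varepsilon\in(0,1)$. There are models with a uniform prior on $\vartheta\in\{0,1\}^N$ and $O(N)$ conditionally independent binary observations, each depending on at most two coordinates, with the following property. When all observations are successes, the Gibbs sampler for the posterior mixes as in Theorem 1(a), but the evidence cannot be approximated to within $\exp(N^{1-\varepsilon})$ in randomised polynomial time.*

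*Proof.* Add a constant to each monomial of $H$ to obtain non-negative functions $H_j$ with $\sum_jH_j=H+c_0$, where $c_0$ is known. Give observation $j$ success probability $e^{-H_j(\vartheta)}$. The posterior is $f(\cdot|1)$, and the evidence is $2^{-N}e^{-c_0}Z(1)$. By (4) in Appendix B, the stated approximation decides the order of $h$. $\square$

### 3.4 Limits on hardness

Theorem 1 relies on a cryptographic assumption, and part (d) uses a special dataset. The next result explains both features.

Call a class of models *simulable* if each has $\gamma(y|\theta)=e^{-\theta H(y)}$ on $\{0,1\}^N$, with $0\le H\le R$ and $\theta$ uniform on $[1,2]$, and if two tasks take time $\mathrm{poly}(N,R,1/\delta)$: evaluating $H$, and sampling from $f(\cdot|\theta)$ to total variation error $\delta$ for any $\theta\in[1,2]$. Write SZK for the class of promise problems with statistical zero-knowledge proofs.

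**Proposition 3 (Upper bounds).** *For a simulable class, the following can be done in randomised time $\mathrm{poly}(N,R,1/\delta)$.*

*(a) With an oracle for SZK, the evidence of any dataset can be estimated to relative error $\delta$ with probability at least $1-\delta$.*

*(b) Suppose that two models on the same space have equal prior probability, and that the data are drawn from the resulting prior predictive distribution. With no oracle, the posterior model probabilities can be estimated to mean absolute error $\delta$.*

The proof is in Appendix C. Part (b) is a form of reverse logistic regression (Geyer 1994). A different connection between SZK and Markov chain Monte Carlo, through convergence diagnostics, was found by Bhatnagar et al (2011).

By (a), any hardness theorem for a simulable class implies that SZK contains a hard problem. Moreover, every language decidable in randomised polynomial time with an SZK oracle lies in $\mathrm{AM}\cap\mathrm{coAM}$ (Mahmoody and Xiao 2010). NP-hardness of the evidence would therefore give $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy (Boppana et al 1987).

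By (b), posterior model probabilities remain accessible for data that are typical of one of the two models, although the individual evidences may not be.

### 3.5 Discussion

Everitt et al (2017) separate the estimation of one reference value $Z(\widehat\theta)$ from that of the ratios $Z(\widehat\theta)/Z(\theta)$. For our models, all such ratios within $[1,2]$ can be estimated in polynomial time, so the whole difficulty lies in the reference value. Under A2, no choice of SMC targets or weight estimates removes it. Any general guarantee for these methods must therefore assume something beyond rapid mixing on the support of the prior.

A stronger assumption gives smaller coefficients and faster mixing. Suppose that A2 holds against algorithms running in time $2^{k^\alpha}$, for some $\alpha\in(0,1)$. Take $K=4^{\lceil k^{\alpha/2}\rceil}$ copies in Appendix B. Then polynomials in $k$ are polylogarithmic in $N$, and $\mathrm{poly}(N)=2^{o(k^\alpha)}$. The coefficients and the number of sweeps become $(\log N)^{O(1)}$, and polynomial-time approximation remains impossible to within $\exp\{N/(\log N)^{O(1)}\}$.

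## 4 Conclusions

Under the subgroup decision assumption, estimating the evidence is strictly harder than simulation and parameter inference for a family of one-parameter Ising models in two dimensions. In particular, rapid mixing of the Gibbs sampler for a given model does not suffice for approximating its normalising constant.

The models are artificial. Their couplings vary from site to site and grow slowly with $N$, and their range is a large constant. We do not know whether the result holds with bounded nearest-neighbour couplings, and it says nothing about the homogeneous models used in image analysis. It also concerns classical computation only, since a quantum computer can factor $n$. Proposition 2 does not depend on the source of hardness, so any other explorable sets with polynomial Poincaré constants and sizes that are hard to approximate would serve equally well.

## A Proof of Proposition 2

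A *flip* changes one bit. Every set of strings other than $S$ is regarded as a graph whose edges are flips. The notation $\mathrm{poly}(s)$ denotes a bound with an absolute exponent, and all constructions take time $\mathrm{poly}(s)$.

### A.1 Replacing involutions by flips

Add identity maps to the list of involutions, so that their number $m\ge2$ is a power of two and $\tau_0$ is the identity. Write the indices $0\le i<m$ in binary. For a string $w$, let $w^{[j]}$ keep its first $j$ bits and set the rest to zero. Define
$$\Omega_x=\Big\{\big(x,(\tau_ix)^{[j]},i\big),\ \big((\tau_ix)^{[j]},x,i\big):\ 0\le i<m,\ 0\le j\le\lambda\Big\},\qquad \Omega=\bigcup_{x\in S}\Omega_x .$$

Membership of $\Omega$ is decided by a circuit of size $\mathrm{poly}(s)$. We have $2\le|\Omega_x|\le2m(\lambda+1)$. A string belongs to at most two of the $\Omega_x$, because $x$ must be its first or second block.

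Each $\Omega_x$ is connected. Decreasing $j$ leads to $(x,0,i)$ or $(0,x,i)$, where the bits of $i$ can be changed freely, and the two halves share the point $(x,x,0)$. Finally, $\Omega_x$ and $\Omega_{\tau_ix}$ share the point $(x,\tau_ix,i)$.

### A.2 Local constraints

Consider the following circuit, whose inputs are a string $\omega$ and a binary index $\iota$ of logarithmic length. It computes the mask bits $\mathbf 1\{\iota\ne i\}$ and the products $\omega_i\mathbf 1\{\iota\ne i\}$. No other gates read $\omega$. From these it forms the two strings obtained by setting coordinate $\iota$ of $\omega$ to $0$ and to $1$; both equal $\omega$ if $\iota$ is out of range. It accepts if both strings lie in $\Omega$. Thus acceptance implies $\omega\in\Omega$, and flipping $\omega_\iota$ changes no gate value.

Lay the circuit out on a square array of $T=\mathrm{poly}(s)$ cells. Each cell computes one bit from the adjacent cells of the preceding row, of which there are at most three, and from at most one input bit stored in the cell. A row can copy values, exchange neighbouring values or apply a gate to them, so the layout has polynomial size. Store $\omega_i$ in the cell that forms its product. Number the cells row by row in alternating directions, with the output in cell $T$. Consecutive cells are then adjacent. Let $G_j$ be the function computed in cell $j$.

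A *verifier* consists of an index $\iota$, bits $w_1,\dots,w_T$ and clock bits $c_1,\dots,c_{2T+1}$, subject to
$$c_{i+1}\le c_i,\qquad c_{2j-1}=0\Rightarrow w_j=0,\qquad c_{2j}=1\Rightarrow w_j=G_j,\qquad c_{2T+1}=1\Rightarrow w_T=1 .$$
Here $G_j$ is evaluated on the current values of the earlier $w$'s and the stored input. Place $w_j,c_{2j-1},c_{2j}$ in cell $j$, and $c_{2T+1}$ in cell $T$. The verifier is *idle* if $c_1=0$ and *locked* if $c_{2T+1}=1$.

Superimpose two verifiers that share only $\omega$, and require at least one to be locked. Let $\Sigma$ be the set of solutions. Each cell holds at most $d$ bits, for an absolute constant $d$. Each constraint can be assigned to a cell so that it involves only that cell and its eight neighbours.

**Lemma 1.** *We have $|S|/2\le|\Sigma|\le\mathrm{poly}(s)|S|$ and $C(\Sigma)\le\mathrm{poly}(s)\,C(S)$.*

*Proof.* Fix $\omega$ and $\iota$, and consider one verifier. If exactly $2j$ clock bits are on, then $w_1,\dots,w_j$ are correct and the rest are zero. If exactly $2j-1$ are on, with $j\le T$, the same holds except that $w_j$ is free. There is one locked state if the circuit accepts, and none otherwise. These at most $3T+2$ states are connected by flips. An idle verifier can change its index freely. Hence, for fixed $\omega$, the set $X$ of all states of one verifier is connected and has size $\mathrm{poly}(s)$.

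Let $L\subseteq X$ be the locked states. Every point of $\Omega$ has a neighbour in $\Omega$, so $L$ is non-empty exactly when $\omega\in\Omega$. The solutions with this value of $\omega$ form the set $(L\times X)\cup(X\times L)$, which is connected. Suppose that $\omega,\omega'\in\Omega$ differ in coordinate $\iota$. Locking the first verifier on $\iota$ and leaving the second idle gives solutions for both, and these differ by one flip.

It follows that the sets $\Sigma_x=\{\sigma\in\Sigma:\omega\in\Omega_x\}$ are non-empty and connected, with size at most some $B=\mathrm{poly}(s)$. They cover each solution once or twice, which gives the bounds on $|\Sigma|$. Also $\Sigma_x$ meets $\Sigma_{x'}$ whenever $x$ and $x'$ are adjacent.

Given $\varphi$ on $\Sigma$, let $\psi(x)$ be its value at a chosen point of $\Sigma_x$. Let $\mathcal E_x$ be the part of $\mathcal E_\Sigma(\varphi)$ that comes from edges inside $\Sigma_x$, so that $\sum_x\mathcal E_x\le2\mathcal E_\Sigma(\varphi)$. Cauchy–Schwarz along a simple path gives $(\varphi(\sigma)-\psi(x))^2\le B\mathcal E_x$ for $\sigma\in\Sigma_x$. For adjacent $x,x'$, we therefore have $(\psi(x)-\psi(x'))^2\le2B(\mathcal E_x+\mathcal E_{x'})$, and so $\mathcal E_S(\psi)\le4Bm\,\mathcal E_\Sigma(\varphi)$. With $c$ the mean of $\psi$,
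$$\sum_\sigma(\varphi(\sigma)-c)^2\le2B^2\sum_x\mathcal E_x+2B\sum_x(\psi(x)-c)^2\le4B^2\big(1+2mC(S)\big)\mathcal E_\Sigma(\varphi).\qquad\square$$

One solution can be computed from $x_0$. Take $\omega=(x_0,0,0)$, lock one verifier on a coordinate of the third block, and leave the other idle. After complementing variables, we may assume that this solution is $\sigma=0$.

### A.3 Removing local minima

Now let $\sigma$ be an arbitrary assignment. Write $\sigma_j$ for its bits in cell $j$, and $|\sigma_j|\le d$ for the number of ones among them. Let $v_j(\sigma)\in\{0,1\}$ indicate that a constraint assigned to cell $j$ is violated.

Add three bits to each cell:

- an *alarm* $a_j$, which suspends the constraints of the cell;
- a bit $z_j$, which certifies that $\sigma_j=0$;
- a bit $r_j$, which allows the alarm to be withdrawn.

Put $(b_1,\dots,b_{2T})=(z_T,\dots,z_1,r_1,\dots,r_T)$. Say that $b_i$ is *unsupported* if $b_i=1$ and either $i>1$ and $b_{i-1}=0$, or $b_i$ is some $z_j$ with $\sigma_j\ne0$. With $A=d+6$, define
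$$\begin{aligned}
U={}&\sum_{j=1}^T\big[a_j(5-2z_j-2r_j+|\sigma_j|)+z_j+r_j\big]\\
&+A\sum_{j=1}^{T-1}(1-r_j)\big[(T-j)\,a_j(1-a_{j+1})+j\,(1-a_j)a_{j+1}\big]\\
&+AT\sum_{j=1}^Tv_j(\sigma)(1-a_j)\\
&+AT\sum_{i=1}^{2T}(2T+1-i)\,\mathbf 1\{b_i\text{ is unsupported}\}.
\end{aligned}\tag{2}$$
The coefficient of $a_j$ in the first line lies between $1$ and $A-1$. Thus $U$ is a non-negative integer, and it vanishes exactly when $a=b=0$ and $\sigma\in\Sigma$.

**Lemma 2.** *If $U>0$, then some flip strictly decreases $U$.*

*Proof.* Suppose that no flip decreases $U$. We show in five steps that $U=0$.

*No $b_i$ is unsupported.* Turning off an unsupported bit would lower the fourth line by at least $AT$. It would raise the first line by at most $1$ and the second by at most $A(T-1)$, so $U$ would fall. Hence $b$ consists of ones followed by zeros. Let $t$ be the number of the $r_j$ that are on. If $t\ge1$, then every $z_j$ is on, and so $\sigma=0$.

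*The bits $a_j$ with $j>t$ are all equal.* Otherwise $a_j\ne a_{j+1}$ for some $j>t$. Turn on whichever of the two is zero. In the second line, this replaces a cost $A(T-j)$ by at most $A(T-j-1)$, or a cost $Aj$ by at most $A(j-1)$. The first line rises by at most $A-1$, and the other lines do not rise. Again $U$ would fall.

*These bits are zero.* Suppose that $t<T$ and that they equal one. If $\sigma\ne0$, then $t=0$ and every alarm is on, so turning off any bit of $\sigma$ lowers $U$ by one. If $\sigma=0$, turn on the first zero of $b$. It is supported, and the alarm in its cell is on. The first line falls by one and no other line rises.

*We have $a=b=0$.* If $a_j=1$, then $j\le t$, so $\sigma=0$ and $v_j(\sigma)=0$. The terms of the second line that involve $a_j$ have a vanishing factor $1-r$. Turning off $a_j$ would therefore lower $U$. Hence $a=0$. If $b\ne0$, turning off its last one would now lower $U$.

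*We have $\sigma\in\Sigma$.* If $v_j(\sigma)=1$, turning on $a_j$ would change $U$ by at most
$$(A-1)+A(j-1)+A(T-j)-AT=-1.\qquad\square$$

### A.4 Pairwise interactions

Write $\xi=(\sigma,a,z,r)$, and group (2) as $U=\sum_jU_j$. Here $U_j$ is an integer-valued function, bounded by $\mathrm{poly}(s)$, of the set $I_j$ of bits in cell $j$ and its neighbours. The sets $I_j$ have bounded size, and each bit belongs to at most nine of them.

For each $j$, and each vertex or edge $P$ of the cube $\{0,1\}^{I_j}$, introduce a *pointer* bit $p_P$. Let $\Delta_P(\xi)$ be the Hamming distance from $\xi|_{I_j}$ to $P$. Let $U_P(\xi)$ be the value of $U_j$ at the point of $P$ nearest to $\xi|_{I_j}$. Both are affine functions of $\xi$. With $\nu=\sum_Pp_P$, set
$$\begin{aligned}
E_j={}&\sum_Pp_PU_P(\xi)-\sum_{\{P,P'\}}p_Pp_{P'}\,U_j(P\cap P')+\sum_{P\text{ an edge}}p_P\\
&+M\Big[\tfrac12(\nu-1)(\nu-2)+2\sum_Pp_P\Delta_P(\xi)\Big].
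\end{aligned}\tag{3}$$
The second sum runs over unordered pairs of distinct $P,P'$ that intersect; the intersection is then a single vertex. Choose an integer $M=\mathrm{poly}(s)$ that exceeds the oscillation of the first line for every $j$. On binary variables, (3) is a quadratic polynomial with integer coefficients.

Replace each cell by a square block of lattice sites, of a fixed size large enough to hold its bits and pointers. Let $E$ be the sum of the $E_j$ and of the spins at unused sites. Up to an additive constant, $E$ is an Ising energy of absolutely bounded range on $N_0=\mathrm{poly}(s)$ sites.

Call a configuration *canonical* if all unused spins are zero and, for each $j$, the only pointer that is on is the vertex $\xi|_{I_j}$. For such configurations $E=U(\xi)$. Let $\mathcal G$ be the set of canonical configurations with $U(\xi)=0$. We identify $\mathcal G$ with $\Sigma$.

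**Lemma 3.** *From any $y\notin\mathcal G$, a path of at most 37 flips leads to a configuration of energy at most $E(y)-1$, without exceeding energy $E(y)+9$. Neighbours in $\Sigma$ are joined by a path of at most 37 flips on which $E\le9$.*

*Proof.* An unused spin that is on can be turned off, so assume that there is none.

The bracket in (3) is a non-negative integer. It vanishes exactly when $\nu\in\{1,2\}$ and every active pointer contains $\xi|_{I_j}$. If it is positive, one flip lowers it:

- if an active pointer has $\Delta_P\ge1$, turn it off, which gains at least two and loses at most one;
- otherwise, if $\nu\ge3$, turn off any pointer;
- otherwise $\nu=0$, and we turn on the vertex $\xi|_{I_j}$.

By the choice of $M$, this flip lowers $E$.

Suppose next that every bracket vanishes. Then $E$ equals $U(\xi)$ plus the number of active edge pointers. An active edge pointer can be turned off, after first turning on the vertex pointer if $\nu=1$. This lowers $E$ by one without raising it on the way.

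It remains to treat canonical configurations. Let $\xi'$ differ from $\xi$ in bit $i$. For each $j$ with $i\in I_j$, turn on the edge through $\xi|_{I_j}$ in direction $i$, and turn off the vertex. Flip bit $i$. Then, for each such $j$, turn on the new vertex and turn off the edge. This takes at most $4\cdot9+1$ flips. Every bracket stays zero, so $E\le\max\{U(\xi),U(\xi')\}+9$ throughout. Apply this to the flip provided by Lemma 2, or to an edge of $\Sigma$. $\square$

Iterating the descent shows that $E\ge0$, with equality exactly on $\mathcal G$. We know one point of $\mathcal G$. Complement spins so that this point is $0$; then $E$ has no constant term.

### A.5 The normalising constant and the spectral gap

At most $V=(N_0+1)^{37}$ configurations lie within 37 flips of a given one. Put $\beta_0=\lceil\log(4V)\rceil$ and $H_0=\beta_0E$. Fix $\theta\in[1,2]$, and write
$$\beta=\theta\beta_0,\qquad \mu(y)=e^{-\beta E(y)},\qquad \|\varphi\|^2=\sum_y\mu(y)\varphi(y)^2 .$$
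Define
$$\mathcal D(\varphi)=\sum_{\text{flips }yy'}\min\{\mu(y),\mu(y')\}\big(\varphi(y)-\varphi(y')\big)^2 .$$

For $y\notin\mathcal G$, let $\Psi(y)$ be the endpoint of its path in Lemma 3. Then $\mu(y)\le e^{-\beta}\mu(\Psi(y))$, and each configuration has at most $V$ preimages. Hence, for every $\varphi$,
$$\|(\varphi\circ\Psi)\mathbf 1_{\mathcal G^c}\|^2\le Ve^{-\beta}\|\varphi\|^2\le\tfrac14\|\varphi\|^2 .$$
Taking $\varphi=1$ gives $|\Sigma|\le Z_0(\theta)\le\frac43|\Sigma|$. With Lemma 1, this proves the bounds on $Z_0$.

Erase any loops from the paths in Lemma 3. Every configuration on a path that starts at $y$ has weight at least $e^{-9\beta}\mu(y)$. A given flip lies on at most $V$ paths of the first kind and at most $V^2$ of the second. Put $W=37V^2e^{9\beta}$, which is $\mathrm{poly}(s)$. By Cauchy–Schwarz,
$$\|(\varphi-\varphi\circ\Psi)\mathbf 1_{\mathcal G^c}\|^2\le W\mathcal D(\varphi),\qquad \mathcal E_\Sigma(\varphi|_{\mathcal G})\le W\mathcal D(\varphi).$$
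Subtract a constant so that $\varphi$ has mean zero on $\mathcal G$. Then
$$\begin{aligned}
\|\varphi\|&\le\|\varphi\mathbf 1_{\mathcal G}\|+\|(\varphi-\varphi\circ\Psi)\mathbf 1_{\mathcal G^c}\|+\|(\varphi\circ\Psi)\mathbf 1_{\mathcal G^c}\|\\
&\le\big(\sqrt{C(\Sigma)}+1\big)\sqrt{W\mathcal D(\varphi)}+\tfrac12\|\varphi\|,
\end{aligned}$$
so $\|\varphi\|^2\le16\,C(\Sigma)W\mathcal D(\varphi)$.

The variance of $\varphi$ under $\mu/Z_0$ is at most $\|\varphi\|^2/Z_0$. The Gibbs sampler moves from $y$ to a neighbour $y'$ with probability $\mu(y')/\{N_0(\mu(y)+\mu(y'))\}$, so its Dirichlet form is at least $\mathcal D(\varphi)/(2N_0Z_0)$. Its spectral gap is therefore at least $1/(32N_0WC(\Sigma))$. Lemma 1 completes the proof. $\square$

## B Proof of Theorem 1

Apply Proposition 2 to the set $S^k$ of Proposition 1. We obtain an energy $H_0$ on $N_0$ sites, with distributions $f_0(\cdot|\theta)$. There is a fixed polynomial $Q=Q(k)\ge k$ that, for all $\theta\in[1,2]$, bounds each of the following: $N_0$, the coefficients, the inverse spectral gap, $Z_0(\theta)/|S|^k$, and $\max_y\log\{1/f_0(y|\theta)\}$.

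Let $K$ be the least perfect square with $K\ge Q^{\lceil3/\varepsilon\rceil}$. Tile a square lattice with $K$ non-interacting copies of $H_0$, and let $H$ be the total energy. Then $N=KN_0$ is polynomial in $k$, and
$$Z=Z_0^K,\qquad Q\le N^\varepsilon,\qquad K\ge N^{1-\varepsilon}.$$

**Part (a).** The Gibbs sampler is an average of orthogonal projections, so its spectrum is non-negative. After $j$ updates, one copy is therefore within $e^Q(1-1/Q)^j$ of equilibrium in total variation.

Run the full sampler for $t$ updates. Given the number of updates that each copy receives, the copies are independent. Each number is binomial with parameters $t$ and $1/K$. The distance from equilibrium is thus at most
$$Ke^Q\Big(1-\frac1{QK}\Big)^t\le Ke^{Q-t/(QK)} .$$
This is at most $\delta$ once $t\ge QK\{Q+\log K+\log(1/\delta)\}$. For large $k$ and $\delta\le1/2$, the right-hand side is at most $N^{1+\varepsilon}\log(1/\delta)$.

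**Part (b).** Let $R=\mathrm{poly}(N)$ be a positive integer with $0\le H\le R$. Then $|\partial_\theta\log f(u|\theta)|\le R$ for every $u$. The posterior density $\pi$ is log-concave and satisfies $|(\log\pi)'|\le R$. Consequently $\max\pi\le R/(1-e^{-R})\le R+1$.

At stationarity, the exchange algorithm moves from $\theta$ to $\theta'$ with density
$$\sum_u\min\{\pi(\theta)f(u|\theta'),\ \pi(\theta')f(u|\theta)\}\ge e^{-R|\theta-\theta'|}\min\{\pi(\theta),\pi(\theta')\}.$$
On the other hand,
$$\mathrm{Var}_\pi(\varphi)\le\frac{R+1}2\iint\min\{\pi(\theta),\pi(\theta')\}\big(\varphi(\theta)-\varphi(\theta')\big)^2\,d\theta\,d\theta' .$$
Insert the points $\theta_j=\theta+j(\theta'-\theta)/R$ and apply Cauchy–Schwarz to the $R$ increments. By log-concavity, $\pi(\theta_j)\ge\min\{\pi(\theta),\pi(\theta')\}$. The map $(\theta,\theta')\mapsto(\theta_j,\theta_{j+1})$ has Jacobian $1/R$, and $|\theta_j-\theta_{j+1}|\le1/R$. Hence the variance is at most $e(R+1)R^3$ times the Dirichlet form of the exchange algorithm. This proves the bound on the gap.

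To compute the density, use
$$\log\frac{Z(\theta)}{Z(1)}=-\int_1^\theta\mathbb E_t[H]\,dt .$$
The integrand is monotone and lies in $[0,R]$. On a grid of mesh at most $\delta/R$, its step approximation therefore gives every such integral to within $\delta$. By part (a) and Hoeffding's inequality, all the grid means can be estimated to within $\delta$, with probability at least $1-\delta$, in time $\mathrm{poly}(N,R,1/\delta)$. We then know the likelihood up to a constant, and uniformly to within a factor $e^{2\delta}$. Normalising on $[1,2]$ and rescaling $\delta$ proves the claim.

**Parts (c) and (d).** If $h$ has order $n$, then $Z_0(\theta)\le Qn^k$. Otherwise $Z_0(\theta)\ge2^{k-1}n^k$. Put $Z_*=(2^{k/2}n^k)^K$. For large $k$ and all $\theta\in[1,2]$,
$$Z(\theta)\le e^{-2K}Z_*\ \text{ if $h$ has order $n$},\qquad Z(\theta)\ge e^{2K}Z_*\ \text{ otherwise}. \tag{4}$$
The integral $I(y)=\int_1^2e^{-\theta H(y)}d\theta$ is available in closed form. By (4), the ratio $p(y|M_1)Z_*/I(y)$ is at least $e^{2K}$ in the first case and at most $e^{-2K}$ in the second. Since $K\ge N^{1-\varepsilon}$, part (c) follows.

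For (d), let each spin under $M_0$ equal zero with probability $Z_*^{-1/N}$. Then $p(0|M_0)=1/Z_*$ and $I(0)=1$. The Bayes factor is therefore the ratio just bounded. $\square$

## C Proof of Proposition 3

The integration argument in Appendix B uses only simulability. For each model and every $y$, it gives $Z(1)\,p(y)$ to any inverse polynomial relative error.

**Part (a).** It remains to estimate $Z(1)$. With entropy measured in nats,
$$\log Z(1)=\mathrm{Ent}\{f(\cdot|1)\}-\mathbb E_1[H].$$
The expectation can be estimated by sampling.

For the entropy, we use the following problem, which is complete for SZK (Goldreich and Vadhan 1999). Two circuits are fed uniform random bits, and their output entropies are promised to differ by at least one bit; the task is to decide which is larger. Comparing $t$ independent copies of an $N$-output circuit with $j$ uniform bits, for $0\le j\le tN+1$, determines the entropy of one copy to within $2/t$ bits.

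Apply this to the sampler for $f(\cdot|1)$, run to total variation error $\zeta\le1/2$. Its entropy differs from that of $f(\cdot|1)$ by at most $\zeta N+h_2(\zeta)$ bits, where $h_2$ is the binary entropy function. Polynomially large values of $t$ and $1/\zeta$ give the required accuracy.

**Part (b).** Label the two models 1 and 2, and define
$$\ell(y)=\log\frac{Z_1(1)\,p(y|M_1)}{Z_2(1)\,p(y|M_2)},\qquad P_c(y)=\frac1{1+e^{-\ell(y)-c}} .$$
We can compute $\ell$ to within $\delta$. The posterior probability of model 1 is $P_{c_*}(y)$, where $c_*=\log\{Z_2(1)/Z_1(1)\}\in[-R,R]$.

Under the prior predictive distribution, $\mathbb E[P_{c_*}]=1/2$. For every $y$, the function $c\mapsto P_c(y)$ is increasing. Hence
$$\mathbb E|P_c-P_{c_*}|=\big|\mathbb E[P_c]-\tfrac12\big| .$$
Estimate $\mathbb E[P_c]$ to within $O(\delta)$ by simulation, at every point of a grid of mesh $\delta$ in $[-R,R]$, with total failure probability at most $\delta$. Choose the point whose estimate is closest to $1/2$. Since $P_c$ is $\frac14$-Lipschitz in $c$, some grid point has $|\mathbb E[P_c]-\frac12|\le\delta/4$. The chosen point therefore gives mean absolute error $O(\delta)$, and rescaling $\delta$ finishes the proof. $\square$
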